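# A Short Proof of the Stable Encoding of Fuzzy Tree Automata in Recursive Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gori and Petrosino showed that recursive networks of logistic neurons can compute the acceptance degree of any finite max–min fuzzy tree automaton, on trees of any depth. Their stability analysis distinguishes several kinds of transitions and ends in two inequalities between the fixed points of two auxiliary functions. We replace it with one estimate, which ignores the kind of transition and the signs of the inactive weights. For a deterministic table with $m\ge2$ states and maximum rank $r$, and with their count of $m^r$ residual inputs, stability follows as soon as the first auxiliary function has three fixed points. Neither inequality is needed. The same estimate shows that every weight strength $H\ge4\ln(5mr)$ is sufficient.**

***Index Terms*—Fuzzy tree automata, high-order connections, knowledge representation, recursive neural networks, stability.**

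## I. Introduction

Recursive neural networks process a tree by applying the same map at each vertex, from the leaves to the root [2]. Tree automata work in the same way, so their rules can be written directly into the weights of a network. A sigmoid neuron, however, never outputs exactly 0 or 1. One must show that the errors do not accumulate on deep trees.

For strings, Omlin and Giles did so by studying fixed points of the sigmoid [3], and Omlin, Thornber, and Giles treated fuzzy automata [4]. Gori and Petrosino carried this method over to fuzzy tree automata [1]. Their main result is that a high-order network with weights in $\{-H,0,H\}$ simulates the automaton [1, Th. 2], and that it is stable under two explicit conditions [1, Th. 3]. The proof goes through seven update equations, according to the presence of self-loops and to whether a signal is low or high.

The simplest earlier arguments known to us show instead that a neighborhood of the binary codes is invariant. Šíma gave a general conversion of threshold units into analog ones [5]. Carrasco *et al.* used direct worst-case bounds for string automata [6]. The closest work is that of Carrasco and Forcada, who encoded tree automata both through Šíma's theorem and through a scheme for one-hot codes with smaller weights [7]; see also [8]. From this line of work we take the invariant neighborhood and the separation of the active product from the residual ones. Weights logarithmic in $mr$ are also known from [7].

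Our contribution is to merge the worst cases. The deficit of the active product and the sum of the residual products are together at most

$$\Delta(\varepsilon)=\bigl(1+(m-1)\varepsilon\bigr)^r-(1-\varepsilon)^r, \tag{1}$$

where $\varepsilon$ bounds the errors at the children. One condition on $\Delta$ then handles low and high signals, state and response neurons, and positive and negative weights. No conversion theorem or optimization is used. Moreover, for $m\ge2$ the coefficients of $\Delta$ are nonnegative, so $\Delta(\varepsilon)\le\varepsilon\Delta(1)=m^r\varepsilon$. This is the constant needed to obtain [1, Th. 3] under its own hypotheses. Multiplying the fan-in by the worst error of a product would lose a factor $r$.

Section II reduces fuzzy automata to deterministic ones. Section III describes the networks and includes the first-order case for completeness. Section IV proves stability, and Section V concludes. No proof depends on a cited result.

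## II. Fuzzy Tree Automata

### A. Definitions

Trees are finite and ordered. Their labels come from a ranked alphabet $\Sigma$ with $n$ symbols and maximum rank $r\ge1$.

*Definition 1:* A *nondeterministic fuzzy frontier-to-root tree automaton* (NFFRTA) $\mathcal A$ has a finite nonempty state set $K$, final degrees $F:K\to[0,1]$, and transition degrees $\mu_a:K^k\times K\to[0,1]$ for each symbol $a$ of rank $k$. A *run* on a tree $t$ is any assignment of states to its vertices. Its *degree* is the least degree of a transition that it uses. The *acceptance degree* $\mu_{\mathcal A}(t)$ is the maximum, over all runs, of the smaller of the degree of the run and the final degree of its root state.

Initial states, fuzzy or not, are absorbed into the transition degrees of the leaves.

*Definition 2:* A *deterministic frontier-to-root tree automaton* (DFRTA) has a state set $Q=\{1,\dots,m\}$, transitions $\delta_a:Q^r\to Q$, and outputs $\rho:Q\to[0,1]$. The set $Q$ consists of a *nil* state and at least one other state, so $m\ge2$. A vertex $v$ labeled $a$ receives the state $q(v)=\delta_a(q_1,\dots,q_r)$, where $q_p$ is the state of its $p$th child, or nil if that child is missing. A state $q$ is *final* if $\rho(q)>0$. The DFRTA is *equivalent* to $\mathcal A$ if $\rho(q(\mathrm{root}))=\mu_{\mathcal A}(t)$ for every tree $t$.

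### B. From an NFFRTA to a DFRTA

We use the standard weighted subset construction; see [9] for a general treatment.

*Proposition 1:* Every NFFRTA has an equivalent DFRTA.

*Proof:* Let $D$ be the finite set of values taken by the maps $\mu_a$. Define $u_t\in D^K$ by letting $u_t(S)$ be the largest degree of a run on $t$ with root state $S$. Runs on different subtrees can be chosen independently. Hence, for $t=a(t_1,\dots,t_k)$,

$$u_t(S)=\max_{S_1,\dots,S_k}\min\{\mu_a(S_1,\dots,S_k,S),\,u_{t_1}(S_1),\dots,u_{t_k}(S_k)\}.$$

Take $Q=D^K\cup\{\mathrm{nil}\}$. Define $\delta_a$ by this formula on tuples of $k$ vectors followed by $r-k$ nils, and arbitrarily elsewhere. Put $\rho(u)=\max_S\min\{u(S),F(S)\}$ and $\rho(\mathrm{nil})=0$. The root of $t$ then receives $u_t$, and $\rho(u_t)=\mu_{\mathcal A}(t)$. ∎

## III. Encoding in First-Order and High-Order Recursive Networks

### A. Neurons, Stability, and Output

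Fix a DFRTA and a strength $H>0$. A logistic neuron with bias $-H/2$ and weighted input $Hy$ outputs

$$g(y)=\frac1{1+e^{H/2-Hy}}\in(0,1).$$

The function $g$ is increasing and satisfies $g(1-y)=1-g(y)$. Therefore, whenever $g(d)\le\varepsilon$,

$$y\le d\ \Rightarrow\ g(y)\le\varepsilon,\qquad\quad y\ge1-d\ \Rightarrow\ g(y)\ge1-\varepsilon. \tag{2}$$

This use of symmetry is familiar; see, for instance, [10]. We also note that $g(1/4)<e^{-H/4}$.

At a vertex $v$, the input $U_{a,v}$ is 1 if $v$ is labeled $a$, and 0 otherwise. The *state neurons* have values $X_{1,v},\dots,X_{m,v}$, and $X^p_{j,v}$ denotes the value of state neuron $j$ at the $p$th child. The ideal value of neuron $i$ in state $q$ is $b_i(q)=1$ if $i=q$, and $b_i(q)=0$ otherwise. A missing child supplies the ideal values of nil. There may also be a *response neuron* $X_{0,v}$, which is not fed back. Its ideal value $b_0(q)$ is 1 if $q$ is final, and 0 otherwise.

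*Definition 3:* Let $0<\varepsilon<1/2$. The network is *$\varepsilon$-stable* if $|X_{i,v}-b_i(q(v))|\le\varepsilon$ for every $i$ and every vertex $v$ of every tree. It is *stable* if this holds for some such $\varepsilon$.

As in [1], the output is produced by threshold units followed by one linear neuron:

$$\sum_{i=1}^m\rho(i)\,\mathbf 1[X_{i,\mathrm{root}}\ge1/2]. \tag{3}$$

In a stable network, the only state neuron that passes the threshold is $q(\mathrm{root})$. Thus (3) equals $\mu_{\mathcal A}(t)$ exactly whenever the DFRTA is equivalent to $\mathcal A$.

### B. First-Order Networks

We use the two-layer AND–OR construction of [11], which is also the one in [1]. For each symbol $a$ and tuple $\mathbf j=(j_1,\dots,j_r)\in Q^r$, there is a rule neuron $Y_{a,\mathbf j}$:

$$Y_{a,\mathbf j,v}=g\Bigl(U_{a,v}+\sum_{p=1}^rX^p_{j_p,v}-r\Bigr),\qquad X_{i,v}=g\Bigl(\sum_{(a,\mathbf j):\,\delta_a(\mathbf j)=i}Y_{a,\mathbf j,v}\Bigr). \tag{4}$$

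*Theorem 1:* Let $\mathcal A$ be an NFFRTA, and take an equivalent DFRTA with $m\ge2$ states. If $H\ge4\ln(4nm^r)$, then the network (4) is stable and its output (3) is $\mu_{\mathcal A}(t)$ on every tree $t$.

*Proof:* Put $\varepsilon=1/(4nm^r)$, so that (2) holds with $d=1/4$. Suppose inductively that the errors at the children are at most $\varepsilon$. The argument of the applicable rule neuron is at least $1-r\varepsilon\ge3/4$, and that of every other rule neuron is at most $\varepsilon$. By (2), their outputs are at least $1-\varepsilon$ and at most $\varepsilon$, respectively. The argument of state neuron $q(v)$ is then at least $1-\varepsilon\ge3/4$, and that of every other state neuron is at most $nm^r\varepsilon=1/4$. Apply (2) again. ∎

### C. Networks of Order $r+1$

The high-order network has one layer of products and one layer of sigmoid neurons, with weights $Hw_{i,\mathbf j,a}$ and biases $-H/2$:

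$$X_{i,v}=g\Bigl(\sum_{a\in\Sigma}\sum_{\mathbf j\in Q^r}w_{i,\mathbf j,a}\,U_{a,v}\prod_{p=1}^rX^p_{j_p,v}\Bigr). \tag{5}$$

Call the weights *admissible* if

$$w_{i,\mathbf j,a}=1\ \text{ when } b_i(\delta_a(\mathbf j))=1,\qquad -1\le w_{i,\mathbf j,a}\le0\ \text{ otherwise}. \tag{6}$$

Two choices for the second case of (6) are of interest.

1) The *Gori–Petrosino programming* [1, (20)–(22)] takes $-1$ if $i\in\{0,j_1,\dots,j_r\}$, and 0 otherwise.
2) The *sparse programming* always takes 0. It has $nm^r$ nonzero weights into the state neurons, and at most $nm^r$ more into the response neuron.

*Theorem 2:* Let $\mathcal A$ be an NFFRTA, and take an equivalent DFRTA with $m\ge2$ states. If the weights are admissible and $H\ge4\ln(5mr)$, then the network (5) is stable and its output (3) is $\mu_{\mathcal A}(t)$ on every tree $t$.

Only stability remains to be proved.

## IV. Stability of the High-Order Network

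*Lemma 1:* Let $0<\varepsilon<1/2$, and let $\Delta$ be the polynomial (1). If $g(\Delta(\varepsilon))\le\varepsilon$, then every network (5) with admissible weights is $\varepsilon$-stable.

*Proof:* We argue by induction from the leaves, noting that missing children have no error. Let $v$ have label $a$ and child states $\mathbf q=(q_1,\dots,q_r)$, and suppose that the errors at its children are at most $\varepsilon$. Write $P_{\mathbf j}=\prod_pX^p_{j_p,v}$.

The active product satisfies $(1-\varepsilon)^r\le P_{\mathbf q}\le1$. If $\mathbf j$ differs from $\mathbf q$ in $k$ places, then $P_{\mathbf j}\le\varepsilon^k$. There are $\binom rk(m-1)^k$ such tuples, so the products other than $P_{\mathbf q}$ sum to at most $(1+(m-1)\varepsilon)^r-1$. Since $|w_{i,\mathbf j,a}|\le1$, every neuron $i$ satisfies

$$\Bigl|\sum_{\mathbf j}w_{i,\mathbf j,a}P_{\mathbf j}-w_{i,\mathbf q,a}\Bigr|\ \le\ (1-P_{\mathbf q})+\sum_{\mathbf j\ne\mathbf q}P_{\mathbf j}\ \le\ \Delta(\varepsilon). \tag{7}$$

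By (6), $w_{i,\mathbf q,a}$ equals 1 if $b_i(q(v))=1$, and is at most 0 otherwise. Hence (2), with $d=\Delta(\varepsilon)$, gives $|X_{i,v}-b_i(q(v))|\le\varepsilon$. ∎

To apply the lemma, expand

$$\Delta(\varepsilon)=\sum_{k=1}^r\binom rk\bigl[(m-1)^k-(-1)^k\bigr]\varepsilon^k.$$

Since $m\ge2$, each bracket lies between 0 and $m^k$. For $0\le\varepsilon\le1$ we obtain

$$\Delta(\varepsilon)\le\varepsilon\Delta(1)=m^r\varepsilon,\qquad\quad\Delta(\varepsilon)\le(1+m\varepsilon)^r-1. \tag{8}$$

*Proof of Theorem 2:* Take $\varepsilon=1/(5mr)$. The second bound in (8) gives $\Delta(\varepsilon)\le e^{1/5}-1<1/4$. Thus $g(\Delta(\varepsilon))<e^{-H/4}\le\varepsilon$, and Lemma 1 applies. ∎

We turn to the fixed-point formulation of [1]. It assumes that $l(x)=g(Nx)$ has three fixed points $\phi_l^-<\phi_l^0<\phi_l^+$, and that $h(x)=g(x-\phi_l^-)$ has three fixed points $\phi_h^-<\phi_h^0<\phi_h^+$. Here $N$ bounds the number of residual inputs. The bound used in [1, (37)] and in the proof of [1, Cor. 2] is $m^r$, and we allow any $N\ge m^r$. A signal is called *low* if it is at most $\phi_l^-$, and *high* if it is at least $\phi_h^0$. Stability is asserted in [1, Th. 3] under the further conditions

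$$\phi_h^+>(2^r-1)\phi_l^-+\frac12+\frac{\phi_h^0}H,\qquad\quad\phi_l^-<\frac1{m^r}\Bigl(\frac12+\frac{\phi_l^0}H\Bigr). \tag{9}$$

Both can be dropped.

*Theorem 3:* Take a DFRTA with $m\ge2$ states, and let $N\ge m^r$. If $l$ has three fixed points, then every network (5) with admissible weights is $\phi_l^-$-stable. If $h$ also has three fixed points, then $1-\phi_l^-\ge\phi_h^0$, so the signals are low and high in the sense of [1].

*Proof:* Write $\phi=\phi_l^->0$. The function $l$ is strictly concave on $[1/2,\infty)$, so it has at most two fixed points there. Hence $\phi<1/2$. By the first bound in (8),

$$g(\Delta(\phi))\le g(N\phi)=\phi,$$

and Lemma 1 applies.

For the last assertion, note that $h(0)>0$, that $h(1/2)<1/2$, and that $h(1-\phi)=1-g(2\phi)\ge1-g(N\phi)=1-\phi$. Thus $h$ has two fixed points in $(0,1-\phi]$, and $\phi_h^0\le1-\phi$. ∎

*Corollary 1:* Under the hypotheses of Theorem 3, with or without (9), the DFRTA has a stable encoding with $m$ sigmoid neurons, $n$ inputs, $m$ biases $-H/2$, and weights of order $r+1$ in $\{-H,0,H\}$, of which $nm^r$ are nonzero. The Gori–Petrosino programming is stable as well, and its response neuron exceeds $1/2$ at the root exactly when the root state is final.

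*Proof:* Apply Theorem 3 to the two programmings of Section III-C, omitting the response neuron from the sparse one. ∎

This gives [1, Th. 3 and Cor. 1]. The bound on the number of weights appears there as $3*n*(mr)$, which we read as $3nm^r$. The literal bound $3nmr$ cannot hold in general. For $r=2$ and $n=3$, a leaf symbol and a unary symbol can make all non-nil states reachable, leaving $(m-1)^{(m-1)^2}$ tables for a binary symbol. For a given $H$, only $m^{O(m)}$ networks have at most $18m$ nonzero weights.

*Remark 1:* Partial tables need no extra state. Give an undefined state the ideal values $b_i=0$ for all $i$, and let it propagate to the root. The proof of Lemma 1 is unchanged unless a child has an undefined state. In that case all the products together sum to at most $m\varepsilon(1+(m-1)\varepsilon)^{r-1}\le\Delta(\varepsilon)$, so every neuron outputs at most $\varepsilon$, as required.

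*Example 1:* The DFRTA of [1, Ex. 2] has $m=4$ and $r=2$, so $\Delta(\varepsilon)=8\varepsilon+8\varepsilon^2$. For $\varepsilon=0.01$, the condition of Lemma 1 is $0.4192\,H\ge\ln99$. Thus $H=11$ keeps every sigmoid neuron within $0.01$ of its ideal value on all trees.

*Remark 2:* If arbitrary real weights are allowed, even the estimate (7) can be avoided, following the idea of Alquézar and Sanfeliu of solving linear equations for the weights [12]. Let $c_q\in\mathbb R^m$ be obtained by applying $g$ to each coordinate of the unit vector $e_q$. These vectors form a basis, because their matrix is $(1-2g(0))I+g(0)J$, with $J$ the all-ones matrix, and this is positive definite. For each $a$, take as weights in (5) the coefficients of the multilinear map sending $(c_{j_1},\dots,c_{j_r})$ to $e_{\delta_a(\mathbf j)}$, and let missing children supply $c_{\mathrm{nil}}$. The state vector at $v$ is then exactly $c_{q(v)}$, for every $H>0$. These weights are generally not three-valued, so the remark does not replace Theorems 2 and 3.

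## V. Conclusion

The stability of the Gori–Petrosino encoding follows from the single estimate (7) and the symmetry of the logistic function. The two bounds in (8) then give their fixed-point theorem, without its two inequalities, and an explicit strength $H$ logarithmic in $mr$. We have not treated the variant with a connectivity factor in [1, Cor. 2]. Since the proof uses only (6), the nonpositive weights may vary freely in $[-H,0]$ without changing the acceptance degrees that the network computes.
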